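\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Local Stability for\\ Simple Gradient Penalty $\mu$-Wasserstein GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simple gradient penalty $\mu$-Wasserstein GAN (SGP $\mu$-WGAN) regularizes the discriminator by integrating its squared gradient against a finite measure $\mu$. Kim, Park, and Hwang showed that its training dynamics are locally stable for a general class of penalty measures. In this study, we give a short proof of their theorem that uses only calculus and elementary linear algebra. A connectedness argument produces a flat set of equilibria, and one explicit quadratic function shows that nearby solutions converge to this set exponentially. We differentiate no measure, quote no stability theorem, and treat degenerate equilibria together with nondegenerate ones.
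\end{abstract}

\section{Introduction}
Generative adversarial networks (GANs) learn a distribution through a game between a generator and a discriminator \cite{GAN}. Gradient updates for this game can circle an equilibrium without approaching it. This happens even for the Wasserstein GAN (WGAN) \cite{WGAN} and its variant WGAN-GP \cite{WGANGP}, as shown in \cite{NK,MGN}. A remedy is to penalize the squared gradient of the discriminator \cite{ROTH,MGN}.

Local stability is usually proved by the spectral method of Nagarajan and Kolter \cite{NK}. One projects away the directions along which equilibria are not isolated, proves that the projected Jacobian is Hurwitz, and applies a stability theorem for systems with many equilibria. Mescheder, Geiger, and Nowozin \cite{MGN} used this method for penalties on the data or sample distribution, and Huang et al.\ \cite{R3GAN} carried it over to relativistic GANs.

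Kim, Park, and Hwang \cite{KPH} treated finite penalty measures that may be singular and may depend on both players.\footnote{A journal treatment appeared as \cite{KPHJ}, which we have not consulted. Our numbering and comparisons refer to \cite{KPH}.} Their proof expands the Jacobian by measure valued differentiation, diagonalizes two matrices, and verifies a rank condition in order to apply a Hurwitz criterion. Two degenerate cases are handled separately, and the passage to the nonlinear system rests on \cite{NK}. We know of no shorter proof in this generality.

Quadratic Lyapunov functions with a small cross term offer another route. They are a basic tool of hypocoercivity \cite{VILLANI}, which An and Lu \cite{AL} applied to quadratic games. Our function is the one that Qu and Li \cite{QL} used for primal-dual dynamics, composed with a projection. Such projections appear for rank deficient constraints in Lim and Lee \cite{LL} and the works cited there.

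In this study, we reprove the main theorem of \cite{KPH} along this route. We keep two ideas from \cite{NK,KPH}, and prove both: the block form of the Jacobian, and the fact that a small move by one player in a null direction preserves equilibrium. Our last step, which bounds the length of a trajectory by its transverse decay, is also standard (see, e.g., \cite{PSZ}). We contribute the following.
\begin{itemize}
\item We remove measure valued differentiation from the argument. The penalty is nonnegative, so its gradient vanishes wherever the penalty does, and no formula for its Hessian is needed.
\item We show by connectedness that both players can move in null directions at once without leaving the set of equilibria. In \cite{KPH}, this is written out only for one player at a time.
\item We replace the diagonalization, the rank argument, the Hurwitz criterion, the degenerate cases, and the quoted stability theorems by a single differential inequality.
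\end{itemize}

\section{Preliminaries}
This section fixes the notation and the smoothness conventions, and then writes the training problem as an ordinary differential equation.

\subsection{Notations and Preliminaries Regarding Smoothness}
We write $D(x;\psi)$ for the discriminator and $G(z;\theta)$ for the generator, where $x$, $\psi$, and $\theta$ range over Euclidean spaces. The data distribution is $p_d$, and $p_\theta$ is the law of $G(z;\theta)$ for $z\sim p_{latent}$. The penalty measure $\mu_{\psi,\theta}$ is a finite Borel measure. The mixed derivative $\nabla_{\psi x}D$ is a $\dim\psi\times\dim x$ matrix, and $\norm{\cdot}$ is the Euclidean norm or the associated operator norm. For a penalty weight $\rho>0$, put
\[
L(\psi,\theta)=\E_{p_d}[D(x;\psi)]-\E_{p_\theta}[D(x;\psi)],\qquad
P(\psi,\theta)=\frac{\rho}{2}\int\norm{\nabla_xD(x;\psi)}^2\,d\mu_{\psi,\theta}.
\]

As in \cite{NK,KPH}, the model is taken to be smooth enough for the Jacobian to be formed. Precisely, $\nabla_xD$ is continuous in $x$ and differentiable in $\psi$, the function $L$ is $C^2$, the derivatives $\nabla_\psi P$ and $\nabla_\psi^2P$ are continuous, and $G$ is differentiable in $\theta$ with
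\begin{equation}\label{eq:chain}
\nabla_\theta L(\psi,\theta)=-\E_{p_{latent}}\big[\nabla_\theta G(z;\theta)^T\,\nabla_xD(G(z;\theta);\psi)\big].
\end{equation}

\subsection{Problem Setting as a Dynamic System}
\begin{definition}
In the SGP $\mu$-WGAN problem $(D,p_d,p_\theta,\mu)$, the discriminator maximizes $L-P$ and the generator minimizes $L$. With $\xi=(\psi,\theta)$, the associated dynamic system is
\begin{equation}\label{eq:ode}
\dot\xi=F(\xi),\qquad F=(\nabla_\psi L-\nabla_\psi P,\;-\nabla_\theta L).
\end{equation}
An equilibrium is a zero of $F$.
\end{definition}
Equilibria need not be isolated. By local stability we therefore mean that solutions starting near the given equilibrium stay near it and converge to some equilibrium.

\section{Toy Examples}
Two planar systems illustrate the two halves of the proof. The first is the Dirac GAN of \cite{MGN}. Here the squared distance to the origin has zero derivative whenever $\psi=0$, and a cross term repairs this.

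\begin{lemma}\label{lem:dirac}
Let $D(x;\psi)=\psi x$, $p_d=\delta_0$, and $p_\theta=\delta_\theta$. Let $\mu$ be a probability measure and $0<\rho<2$. Then $W=\frac12(\psi^2+\theta^2)+\frac\rho2\psi\theta$ is positive definite, and $\dot W=-\rho W$.
\end{lemma}

The second is not a GAN. It shows why we must find equilibria on a whole subspace, and not only along each player's own directions.

\begin{lemma}\label{lem:axes}
For the system $\dot\psi=\dot\theta=\psi\theta$, both axes consist of equilibria and together span the null space of the Jacobian at the origin. Nevertheless, the origin is unstable.
\end{lemma}

\section{Main Convergence Theorem}
Fix an equilibrium $\xi^*=(\psi^*,\theta^*)$. Section~\ref{sec:ass} recalls the hypotheses of \cite{KPH} with their original numbers. Section~\ref{sec:thm} states the theorem and outlines the proof, which is given in full in Appendix C.

\subsection{Assumptions}\label{sec:ass}
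The first assumption says that the generator is exact and the discriminator is trivial near the data.
\begin{Assumption}
$p_{\theta^*}=p_d$, and $D(\cdot\,;\psi^*)$ vanishes on an open neighborhood $B$ of $\supp p_d$.
\end{Assumption}

The second controls the degenerate directions. We use its weakest reading, that of \cite{NK}, in which the range of constancy may depend on the direction.
\begin{Assumption}
Let $g(\theta)=\norm{\nabla_\psi L(\psi^*,\theta)}^2$ and $h(\psi)=\frac2\rho P(\psi,\theta^*)$. If $\nabla^2g(\theta^*)w=0$, then $g(\theta^*+tw)$ is constant for $t$ near $0$. If $\nabla^2h(\psi^*)v=0$, then $h(\psi^*+tv)$ is constant for $t$ near $0$.
\end{Assumption}

The next two concern nearby generators and nearby equilibria.
\begin{Assumption}
$D(\cdot\,;\psi^*)$ vanishes on $\supp p_\theta$ for all $\theta$ near $\theta^*$.
\end{Assumption}
\begin{Assumption}
Either $\xi^*$ is an isolated equilibrium, or every equilibrium in some neighborhood of $\xi^*$ satisfies the other assumptions in place of $\xi^*$.
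\end{Assumption}

The condition on the penalty measure has a strong form and a weak form. Write $\mu^*=\mu_{\psi^*,\theta^*}$.
\begin{Assumption}[strong form]
The measure $\mu=\mu_\theta$ does not depend on $\psi$ and tends weakly to $\mu^*$ as $\theta\to\theta^*$. Moreover, $\supp p_d\subset\supp\mu^*$, and $\supp\mu_\theta\subset B$ for $\theta$ near $\theta^*$.
\end{Assumption}
\begin{Assumption}[weak form]\leavevmode
\begin{enumerate}
\item[a] The support of $\mu_{\psi,\theta}$ does not depend on $\psi$, and $\mu_{\psi,\theta}\to\mu^*$ weakly as $\xi\to\xi^*$. Near $\xi^*$, the measure has two weak derivatives in $\psi$, and its mass is bounded and twice differentiable in $\psi$.
\item[b] Either $\int\nabla_{\psi x}D\,(\nabla_{\psi x}D)^T\,d\mu^*$ is positive definite at $\psi^*$, or $\supp p_d\subset\supp\mu^*$.
\item[c] For some $\epsilon_\mu>0$, $\nabla_xD(\cdot\,;\psi^*)$ vanishes on $\supp\mu_{\psi^*,\theta}$ whenever $\norm{\theta-\theta^*}<\epsilon_\mu$.
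\end{enumerate}
\end{Assumption}
Assumptions 1 and 5 imply Assumption 6, so we work with the weak form. From 6a, the proof invokes only the statement about the support.

Finally, \cite[Section 2]{KPH} takes the system to be smooth enough for the linearization theorem. This is the first of the following two regularity conditions, and either one suffices for us.
\begin{enumerate}
\item[(R1)] $F$ is $C^1$ near $\xi^*$.
\item[(R2)] A single $\epsilon_\mu$ works in Assumption 6c for all equilibria $(\psi,\theta^*)$ near $\xi^*$.
\end{enumerate}
Condition (R2) admits measures that are merely continuous in $\theta$, and it is automatic at an isolated equilibrium. Appendix B shows that stability can fail when neither condition holds.

\subsection{Main Convergence Theorem}\label{sec:thm}
The following is Theorem 1 of \cite{KPH}, with the conclusion made quantitative.

\begin{theorem}\label{thm:main}
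Let $(D,p_d,p_\theta,\mu)$ satisfy Assumptions 1--4 and 6 at $\xi^*$, with regularity (R1) or (R2). Then \eqref{eq:ode} is locally stable at $\xi^*$. More precisely, there are $r,c,C>0$ such that every solution with $\norm{\xi(0)-\xi^*}<r$ extends to all $t\ge0$ and satisfies
\[
\norm{\xi(t)-\xi^*}\le C\norm{\xi(0)-\xi^*},\qquad
\norm{\xi(t)-\xi_\infty}\le Ce^{-ct}\norm{\xi(0)-\xi^*}
\]
for some equilibrium $\xi_\infty=(\psi_\infty,\theta_\infty)$ with $p_{\theta_\infty}=p_d$. If $\xi^*$ is isolated, then $\xi_\infty=\xi^*$.
\end{theorem}

The proof has three steps. Take $\xi^*=0$. We first read off the Jacobian $\left[\begin{smallmatrix}-Q&-R\\R^T&0\end{smallmatrix}\right]$, with $Q$ positive semidefinite, from the zeros of $L$ and $P$. We then show that $F$ vanishes near the origin on $N=\ker Q\times\ker R$. Lastly, we check that
\[
W=\tfrac12\operatorname{dist}(\xi,N)^2+\varepsilon\,\psi^TR\theta
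\]
decays exponentially for small $\varepsilon>0$. Since the speed of a solution is $O(\sqrt W)$, its path has small finite length.

\section{Conclusion}
We have given a short, self-contained proof that the SGP $\mu$-WGAN is locally stable. The argument uses the penalty measure through the sign, the zeros, and the smoothness of $P$, which explains why singular measures require no special calculus. Assumption 2 makes the set of equilibria flat. It would be useful to find a similarly direct treatment of general penalty measures when this set is curved, or when the generator cannot represent the data.

\section*{Appendix A : Proofs for the Toy Examples}
\begin{proof}[Proof of Lemma \ref{lem:dirac}]
The form $W$ is positive definite because $\rho<2$. The system is $\dot\psi=-\theta-\rho\psi$, $\dot\theta=\psi$, so $\dot W=-\rho\psi^2+\frac\rho2(\psi^2-\theta^2-\rho\psi\theta)=-\rho W$.
\end{proof}
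\begin{proof}[Proof of Lemma \ref{lem:axes}]
The field vanishes on both axes, and its Jacobian at the origin is zero. For every $\delta>0$, the solution $\psi=\theta=\delta/(1-\delta t)$ blows up.
\end{proof}

\section*{Appendix B : A Lemma on the Regularity Conditions}
This appendix is not used in the proof of Theorem \ref{thm:main}. It shows that the regularity left implicit in \cite{KPH} cannot simply be omitted.

\begin{lemma}
There is a problem with smooth $D$ and $G$ that meets the conventions of Section 2 and Assumptions 1--4 and 6, but whose equilibrium is unstable.
\end{lemma}
\begin{proof}
Let $\beta(t)=e^{-1/t}$ for $t>0$ and $\beta(t)=0$ otherwise. Let $\zeta$ be smooth, supported in $[0.9,1.1]$, and equal to $1$ near $1$. The functions
\[
\kappa(v,s)=\beta(v)\beta(3s-2v),\qquad \chi(v,s)=\beta(v)^6\zeta(s/v),
\]
both taken to be zero for $v\le0$, are smooth. Take $x\in\mathbb R$, $\rho=1$, $\psi=(a,v)$, $p_d=\delta_0$, and $G(z;\theta)=\theta$. Choose a smooth $D$ such that, for $|s|\le\frac12$,
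\[
D(s;\psi)=as,\qquad \partial_xD(2+s;\psi)=a-\chi(v,s),\qquad \partial_xD(4+s;\psi)=\kappa(v,s).
\]
Now set $s=6/\log(1/\theta)$ for small $\theta>0$ and $s=0$ for $\theta\le0$. The measure $\mu_\theta=\delta_0+\delta_{2+s}+\delta_{4+s}$ is weakly continuous in $\theta$, and the system is
\[
\dot a=-\theta-2a+\chi,\qquad \dot v=(a-\chi)\chi_v-\kappa\kappa_v,\qquad\dot\theta=a .
\]
Consider the region $v>0$, $0.9v\le s\le1.1v$, $|a|\le1$. There we have
\[
-\kappa\kappa_v=\kappa^2\Big(\frac{2}{(3s-2v)^2}-\frac1{v^2}\Big),\qquad
e^{-34/(7v)}\le\kappa^2\le e^{-2/v},\qquad \chi_v=O(v^{-2}e^{-6/v}),
\]
and the bracket lies between $0.18v^{-2}$ and $4v^{-2}$. Hence, for some $v_1>0$,
\begin{equation}\label{eq:drift}
e^{-5/v}\le\dot v\le e^{-1/v}\quad\text{in this region, when }v\le v_1 .
\end{equation}

An equilibrium near the origin has $a=0$ and $\theta=\chi$, and \eqref{eq:drift} forces $\chi=0$. For each fixed $v$, both $\chi$ and $\kappa$ vanish for all $s$ near $0$. The nearby equilibria are therefore exactly the points with $a=\theta=0$. Each satisfies Assumptions 1--3 and 6, with $g=\theta^2$ and $h=2a^2$, so Assumption 4 holds too.

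Put $X=e^{6/v}\theta-1$ and $Y=e^{6/v}(\theta+a)-1$. On the box $|X|\le\frac12$, $|Y|\le\frac14$, we have $s/v\to1$ and $a\to0$ uniformly as $v\downarrow0$. Thus $\chi=e^{-6/v}$ for small $v$, and \eqref{eq:drift} gives
\[
\dot X=Y-X+o(1),\qquad \dot Y=-Y+o(1).
\]
After decreasing $v_1$, the field points strictly into the box for $0<v\le v_1$. By \eqref{eq:drift}, the solution starting at $(a,v,\theta)=(0,v_0,e^{-6/v_0})$ then reaches $v=v_1$, however small $v_0>0$ is.
\end{proof}

\section*{Appendix C : Proof of the Main Convergence Theorem}
\begin{proof}
Translate so that $\xi^*=0$. By Assumption 4, there is an open ball $U$ centered at $0$ in which every equilibrium satisfies Assumptions 1--3 and 6. If $0$ is isolated, choose $U$ to contain no other equilibrium. On $U$, define the continuous matrix functions
\[
Q=\nabla_\psi^2P,\qquad R=-\partial_\theta\nabla_\psi L,\qquad
J=\begin{bmatrix}-Q&-R\\R^T&0\end{bmatrix}.
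\]
Since $P\ge0$, we have $\nabla_\psi P=0$ and $Q\succeq0$ wherever $P=0$.

\medskip\noindent\textbf{Step 1: the Jacobian.}
Let $\bar\xi=(\bar\psi,\bar\theta)\in U$ be any equilibrium. Assumptions 1, 3, and 6c give
\begin{equation}\label{eq:zeros}
L(\psi,\bar\theta)=0\ \text{ for all }\psi,\qquad
L(\bar\psi,\theta)=P(\bar\psi,\theta)=0\ \text{ for }\theta\text{ near }\bar\theta .
\end{equation}
Hence $\nabla L$, $\nabla^2_\psi L$, and $\nabla^2_\theta L$ vanish at $\bar\xi$, and
\begin{equation}\label{eq:slice}
F(\bar\psi,\theta)=(\nabla_\psi L(\bar\psi,\theta),\,0)\quad\text{for }\theta\text{ near }\bar\theta .
\end{equation}
It follows that $[\,\partial_\psi F\;\;\partial_\theta F\,]=J$ at $\bar\xi$. The functions $h$ and $g$ attached to $\bar\xi$ vanish at $\bar\psi$ and $\bar\theta$, where their Hessians are $\frac2\rho Q(\bar\xi)$ and $2R(\bar\xi)^TR(\bar\xi)$.

\medskip\noindent\textbf{Step 2: a flat set of equilibria.}
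We claim the following for every equilibrium $\bar\xi\in U$.
\begin{quote}
\emph{Let $u=(0,w)$ with $R(\bar\xi)w=0$, or let $u=(v,0)$ with $Q(\bar\xi)v=0$. Then $F=0$ and $Ju=0$ on the whole chord $U\cap(\bar\xi+\mathbb Ru)$.}
\end{quote}
We may assume $u\ne0$. We first show that $F(\bar\xi+tu)=0$ for small $t$. If $u=(0,w)$, Assumption 2 gives $g(\bar\theta+tw)=0$, and this suffices by \eqref{eq:slice}.

If $u=(v,0)$, Assumption 2 gives $P(\bar\xi+tu)=0$. By continuity in $x$ and Assumption 6a, $\nabla_xD(\cdot\,;\bar\psi+tv)$ then vanishes on $\supp\mu_{\bar\psi,\bar\theta}$. Differentiating at $t=0$ gives $v^T\nabla_{\psi x}D=0$ on this support, which excludes the first alternative in 6b. The support therefore contains $\supp p_d=\supp p_{\bar\theta}$, and \eqref{eq:chain} gives $\nabla_\theta L=0$ at $\bar\xi+tu$. At that point we also have $\nabla_\psi L=0$ by \eqref{eq:zeros}, and $\nabla_\psi P=0$ because $P=0$. So $F(\bar\xi+tu)=0$.

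In both cases, differentiating along this short segment of equilibria gives $Ju=0$ on it, by Step 1. The part of the chord where $F=0$ and $Ju=0$ is thus nonempty, and it is closed by continuity. It is also open, since each of its points satisfies the hypothesis of the claim. The chord is connected, so the claim follows.

Now put $N=\ker Q(0)\times\ker R(0)$ and take $(v,w)\in N\cap U$. The claim at $0$ shows that $(v,0)$ and $(0,tw)$, $|t|\le1$, are equilibria. By \eqref{eq:zeros}, $L(\cdot,tw)\equiv0$, so $\nabla_\psi L(v,tw)=0$. Differentiating at $t=0$ yields $R(v,0)w=0$. The claim at $(v,0)$ then gives $F(v,w)=0$. Therefore
\begin{equation}\label{eq:flat}
F=0\quad\text{on }N\cap U .
\end{equation}

\medskip\noindent\textbf{Step 3: the Lyapunov function.}
From now on, $Q$, $R$, and $J$ are evaluated at $0$. For $v\in\ker Q$, the claim gives $Ju=0$ with $u=(v,0)$, that is, $R^Tv=0$. Split $\xi=n+y$ with $n=(v,w)\in N$ and $y=(a,b)\in N^\perp$. As $\xi\to0$,
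\begin{equation}\label{eq:lin}
F(\xi)=Jy+o(\norm y)=(-Qa-Rb,\;R^Ta)+o(\norm y).
\end{equation}
Under (R1), this follows from $F(n)=0$ and $F(\xi)-F(n)=\int_0^1F'(n+ty)\,y\,dt$. Under (R2), the same formula applies to $(\nabla_\psi L,-\nabla_\theta L)$, which vanishes at $n$ by Step 1, and gives $(-Rb,R^Ta)+o(\norm y)$. Moreover, (R2) at the equilibrium $(v,0)$ gives $P(v,\theta)=0$ for small $\xi$, so $\nabla_\psi P(\xi)=\nabla_\psi P(v+a,\theta)-\nabla_\psi P(v,\theta)=Qa+o(\norm a)$.

Choose $q>0$ such that $a^TQa\ge q\norm a^2$ and $\norm{Rb}^2\ge q\norm b^2$ for all $(a,b)\in N^\perp$. Put $K=\norm R^2+\frac12\norm Q^2$, and fix $\varepsilon>0$ with $\varepsilon\norm R\le\frac12$ and $\varepsilon(K+\frac q2)\le q$. Define
\[
W(\xi)=\tfrac12\norm y^2+\varepsilon\,\psi^TR\theta .
\]
Since $R\theta=Rb$ and $R^T\psi=R^Ta$, we have $\frac14\norm y^2\le W\le\norm y^2$ and $\nabla W=(a+\varepsilon Rb,\;b+\varepsilon R^Ta)$. By \eqref{eq:lin} and $2|(Qa)^TRb|\le\norm{Qa}^2+\norm{Rb}^2$,
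\begin{align*}
\dot W&=-a^TQa-\varepsilon\norm{Rb}^2-\varepsilon(Qa)^TRb+\varepsilon\norm{R^Ta}^2+o(\norm y^2)\\
&\le-(q-\varepsilon K)\norm a^2-\tfrac{\varepsilon q}2\norm b^2+o(\norm y^2)
\;\le\;-\tfrac{\varepsilon q}2\norm y^2+o(\norm y^2).
\end{align*}
Set $c=\varepsilon q/8$ and $M=\norm J+1$. On some closed ball $\norm\xi\le r_0$ inside $U$, we thus have $\dot W\le-2cW$ and $\norm F\le M\norm y$. As long as a solution stays in this ball, $\norm{y(t)}\le2e^{-ct}\norm{\xi(0)}$. Integrating its speed gives
\begin{equation}\label{eq:length}
\norm{\xi(t)-\xi(s)}\le\frac{2M}{c}\,e^{-cs}\norm{\xi(0)}\qquad(0\le s\le t).
\end{equation}
Let $C=1+2M/c$ and $r=r_0/C$. If $\norm{\xi(0)}<r$, then \eqref{eq:length} with $s=0$ gives $\norm{\xi(t)}\le C\norm{\xi(0)}<r_0$. The solution never reaches the boundary of the ball, so it extends to all $t\ge0$. By \eqref{eq:length}, it converges at the stated rate. Its limit lies in $N\cap U$ because $y(t)\to0$. This limit is an equilibrium by \eqref{eq:flat}, and Assumption 1 there gives $p_{\theta_\infty}=p_d$.
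\end{proof}

\end{document}
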